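# Cascades of Linear Classifiers Need ½ log log(1/ε) Bits per Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory I/O a cascade of approximations can save on a linear classifier. To match the classifier on all but an $\epsilon$ fraction of inputs, a single compressed model can need about $\log(1/\epsilon)$ bits per weight. We show that, for every input distribution, a cascade needs to read only $(\frac12+o(1))\log\log(1/\epsilon)$ bits per weight on average, and that Gaussian inputs require this many. The bounds hold uniformly over all dimensions $d\ge\log(1/\epsilon)$, with no assumption on margins or numerical precision.

## 1 Introduction

Few of a model's predictions depend on the last bits of its weights. Streeter (2018) exploited this by running coarsely quantized models first and consulting more precise ones only when the coarse ones abstain. On ImageNet, these *cascades of approximations* read up to six times fewer bits per example. We ask how much such a cascade can be guaranteed to save when the input distribution is arbitrary.

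Consider a linear classifier with $d$ weights. Allow the cascade to disagree with it with probability $\epsilon$, and write $\Lambda=\log(1/\epsilon)$, with logarithms to base 2. For $d\ge\Lambda$, a single compressed model needs $\Lambda\pm O(1)$ bits per weight in the worst case. The upper bound is Haussler's (1995), and Gaussian inputs attain it.

On Gaussian inputs one expects a cascade to do much better. Randomly rounding the weights to relative precision $\delta$ rarely moves a normalized score by more than about $\delta\sqrt\Lambda$. So $\delta\approx\Lambda^{-1/2}$ should settle most examples. A general distribution, however, may have tiny margins at many unrelated scales. To our knowledge, the best general bound is $O(\min\{\Lambda,\log d\})$ bits per weight (§4), which gives no asymptotic saving once $d\ge1/\epsilon$.

We prove that the Gaussian rate of $\frac12\log\Lambda$ is achievable for every distribution, and that it is optimal. Each stage of our cascade is built in three steps:

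1. It rewrites the score as a sum of $O(d)$ terms whose Euclidean norm is, on most examples, at most a constant times the score.
2. It rounds the small terms randomly, in units set by a few *landmark* values.
3. It certifies the relative sizes of the remaining terms, which leaves a classification problem of much smaller dimension.

The result concerns only the number of bits read. The decoder depends on the input distribution, and we do not bound its size or running time.

## 2 Cascades of approximations

For $w\in\mathbb R^d$, let $p_w(x)=1$ if $\langle w,x\rangle>0$, and $p_w(x)=-1$ otherwise. An *abstaining model* is a function from $\mathbb R^d$ to $\{1,-1,\bot\}$. Examples are drawn from a distribution $\mu$.

**Definition 1.** A *scheme* for $\mu$ assigns an abstaining model to every finite bit string, and a bit string (padded with zeros) to every $w$. The cascade for $w$ tries the models of successive prefixes of its string and returns the first answer. Its cost $\tau(x,w)$ is the length of that prefix. We set
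$$\beta(d,\epsilon)=\sup_\mu\ \inf_{\text{schemes}}\ \sup_w\ \frac1d\,\mathbb E_\mu\,\tau(x,w),$$
where the infimum is over schemes whose cascade disagrees with $p_w$ with probability at most $\epsilon$, for every $w$.

**Definition 2.** A *$(\gamma,\epsilon)$-model* for $(\mu,w)$ abstains with probability at most $\gamma$, and returns $-p_w(x)$ with probability at most $\epsilon$.

We regard $\mu$ as *public* and $w$ as *hidden*, and count bits as follows.

**Definition 3.** An object can be *named with $b$ bits* if a randomized procedure that sees only public data outputs a suitable object with probability at least $2^{-b}$, whatever the hidden data.

A named object becomes public, and the costs of successive namings add. A member of a public list of length $2^b$ can be named with $b$ bits. We convert these procedures into deterministic schemes in §3.5.

Until that conversion, $\mu$ has finite support, so there are finitely many distinct classifiers. After appending a constant coordinate, each is realized by a $w$ that has nonzero inner product with every support point and every standard basis vector. We fix a public finite set of such representatives. The extra coordinate affects none of our bounds.

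We use two standard counting facts.

- **(F1)** Any $n\ge k$ linear forms on $\mathbb R^k$ have at most $(O(n/k))^k$ sign patterns in $\{-,0,+\}^n$.
- **(F2)** Suppose a class of functions has at most $(An/k)^k$ restrictions to any $n\ge k$ points, where $A\ge2$. For every distribution and $\gamma\le1/2$, it has a *$\gamma$-net* of size $(A/\gamma)^{O(k)}$: each function differs from some member of the net with probability at most $\gamma$.

Fact (F2) is Dudley's (1978) argument. If $N$ functions pairwise differ with probability above $\gamma$, then some $O(\gamma^{-1}\log N)$ points distinguish them all.

## 3 Cascade construction

Section 3.1 gives a way to certify comparisons between hidden numbers. Sections 3.2 and 3.3 rewrite the score and choose the landmarks. Section 3.4 assembles an abstaining model, and §3.5 proves the upper and lower bounds.

### 3.1 Comparisons

Suppose we have $m$ hidden positive numbers, called *variables*, and finitely many hidden nonnegative numbers, called *terminals*. A *comparison* is a formal inequality $a\le cb$ between two of these, with $c>0$ public.

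**Lemma 1.** *Fix a public, finitely supported distribution on comparisons, and let $\gamma\le1/2$. With $O(m\log(1/\gamma))$ bits one can name an image for each comparison, which is "true", "false", or a comparison between terminals, such that:*

1. *every comparison with a true image is true, and*
2. *the true comparisons with false images have mass at most $\gamma$.*

*Proof.* We eliminate the variables one at a time. Any comparison with the same variable on both sides is replaced by its truth value. When $n$ variables remain, some variable $z$ occurs in current comparisons of total mass at most $2/n$. Put $\gamma_n=\gamma/(4\sqrt{mn})$.

Order the true current comparisons of the form $z\le cb$ by increasing value of $cb$. One bit tells whether their mass is below $\gamma_n$. If it is, replace every comparison of this form by "false".

Otherwise, take the shortest initial segment of mass at least $\gamma_n$. A random current comparison involving $z$ lies in this segment with probability at least $n\gamma_n/2$. We can therefore name a member $z\le c_0b_0$ with $\log(2/(n\gamma_n))$ bits. Replace each $z\le cb$ by $c_0b_0\le cb$, which implies it. A true comparison becomes false only if it strictly precedes the named one, so the mass lost is below $\gamma_n$.

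Treat the lower bounds on $z$ symmetrically. The total loss is at most $\sum_n2\gamma_n\le\gamma$, and the total cost is
$$\sum_{n=1}^m 2\Big(1+\log\frac{8\sqrt{m/n}}{\gamma}\Big)=O(m\log(1/\gamma)).\qquad\square$$

### 3.2 Frames

A *frame* is a list $\phi_1,\dots,\phi_m$ of support points and standard basis vectors, together with coefficients satisfying $x=\sum_i\lambda_i(x)\phi_i$ for every support point $x$. We write
$$s_i=\langle w,\phi_i\rangle,\qquad z_i=|s_i|,\qquad Z=\operatorname{diag}(z),\qquad z_x=|\langle w,x\rangle|.$$
We want $\|Z\lambda(x)\|=O(z_x)$ for most $x$. Choosing the best coefficients is a least squares problem with hidden weights $Z$. The next lemma solves such a problem up to an error of low rank.

**Lemma 2.** *Let $V_0\subseteq\mathbb R^m$ be a public nonzero subspace, $Z$ any hidden positive diagonal matrix, and $\Pi$ the orthogonal projection onto $ZV_0$. For $\eta\le1/2$, with $O(m/\eta)$ bits one can name a linear projection $P_0$ onto $V_0$ such that $ZP_0Z^{-1}-\Pi$ is a matrix of rank at most $\eta m$ plus a matrix of operator norm at most $\eta$.*

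*Proof.* Let the columns of the $m\times n$ matrix $A$ be a basis of $V_0$. For $t\in\mathbb R^m$, let $Z_t=\operatorname{diag}(e^{t_i/2})$, and let $\Pi_t$ be the orthogonal projection onto $Z_tV_0$. For $n$-element row sets $B$, write $t(B)=\sum_{i\in B}t_i$, and define
$$F(t)=\ln\sum_B\det(A_B)^2e^{t(B)},\qquad \psi_t(B)=|\det A_B|\,e^{(t(B)-F(t))/2}.$$
Each $\psi_t$ is a unit vector, and $\langle\psi_t,\psi_{t'}\rangle=e^{-\Delta(t,t')}$, where
$$\Delta(t,t')=\tfrac12F(t)+\tfrac12F(t')-F\big(\tfrac{t+t'}2\big).$$
By Cauchy–Binet, this inner product is the product of the cosines of the principal angles between $Z_tV_0$ and $Z_{t'}V_0$. Since $\sin^2\le-\ln\cos^2$,
$$\|\Pi_t-\Pi_{t'}\|_F^2\le4\Delta(t,t').\tag{1}$$
Now let $Z=Z_t$, and put $\xi=2^{-C/\eta}$ for a large constant $C$.

**Claim 1:** With $O(m/\eta)$ bits one can name $t'$ with $\Delta(t,t')\le\xi m$.

**Proof of claim 1:** Choose an integer $k=O(\xi^{-2})$ with $e^{\xi k}\ge k+1\ge2$. Up to normalization, the entry of $\psi_t^{\otimes k}$ at $(B_1,\dots,B_k)$ is a fixed number times $e^{\langle a,t\rangle/2}$, where $a\in\{0,\dots,k\}^m$ counts the occurrences of each row. So all these tensors lie in one space of dimension at most $N=(k+1)^m$.

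If $N+1$ points had pairwise $\Delta>\xi m$, their tensors would have inner products below $1/N$. Their Gram matrix would be strictly diagonally dominant, hence nonsingular, which is impossible. A maximal family with pairwise $\Delta>\xi m$ therefore has at most $N$ members, and it contains a suitable $t'$.

**Claim 2:** With $O(m/\eta)$ more bits one can name a matrix $\Gamma_0$ such that $\Gamma=Z\Gamma_0Z^{-1}$ satisfies $\|\Gamma-\Pi\|_F^2=O(\sqrt\xi\,m)$.

**Proof of claim 2:** Let $f=t-t'$ and $g(s)=F(t'+sf)$. Differentiating $F(t)=\ln\det(A^\top Z_t^2A)$ gives
$$g''(s)=\tfrac12\sum_{i,j}(\Pi_{t'+sf})_{ij}^2(f_i-f_j)^2 .$$
Also $\Delta(t,t')=\frac12\int_0^1\min(s,1-s)\,g''(s)\,ds$, so $g''(s)\le8\xi m$ for some $s\in[0,1]$. Convexity gives $\Delta(t',t'+sf)\le\Delta(t',t)$. Writing $\Pi'=\Pi_{t'}$ and using (1), we obtain
$$\sum_{i,j}(\Pi'_{ij})^2\min\{1,(f_i-f_j)^2\}\le40\xi m.$$
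Thus the pairs with $|f_i-f_j|>\xi^{1/4}$ carry at most $40\sqrt\xi\,m$ of the public weights $(\Pi'_{ij})^2$, whose total is $n$.

The statement $f_i-f_j\le\xi^{1/4}$ is a comparison between two diagonal entries of $Z$. Apply Lemma 1 with these weights normalized, no terminals, and $\gamma=\sqrt\xi$. It names a set of pairs that all satisfy $|f_i-f_j|\le\xi^{1/4}$, and whose complement has weight $O(\sqrt\xi\,m)$.

Let $\Gamma_0$ agree with $Z_{t'}^{-1}\Pi'Z_{t'}$ on these pairs and vanish elsewhere. On these pairs $\Gamma_{ij}=\Pi'_{ij}e^{(f_i-f_j)/2}$. Hence $\|\Gamma-\Pi'\|_F^2=O(\sqrt\xi\,m)$, and (1) gives the claim.

To finish, use $m$ bits to name a set $B$ with $\psi_t(B)\ge2^{-m/2}$. Let $R_0$ send each vector to the member of $V_0$ that agrees with it on $B$, and let $R=ZR_0Z^{-1}$. If $U$ is an orthonormal basis of $ZV_0$, the nonzero singular values of $R$ are those of $U_B^{-1}$. They are all at least 1, and their product is $1/\psi_t(B)$. So at most $\eta m/3$ of them exceed $\kappa=2^{3/(2\eta)}$.

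Set $P_0=R_0+R_0\Gamma_0(I-R_0)$, which is a projection onto $V_0$. Since $R\Pi=\Pi$ and $\Pi R=R$,
$$ZP_0Z^{-1}-\Pi=R(\Gamma-\Pi)(I-R).$$
Remove a part of rank at most $\eta m/3$ from each of the three factors. What remains has norm at most $\kappa\cdot O(\xi^{1/4}\eta^{-1/2})\cdot(1+\kappa)$, which is at most $\eta$ when $C$ is large. $\square$

We now remove the low-rank error by halving its rank repeatedly. From here on, $\gamma\le1/10$.

**Lemma 3.** *With $O_\gamma(d)$ bits one can name a frame of size $m=O_\gamma(d)$ such that, with probability at least $1-\gamma$ over $x$,*
$$\|Z\lambda(x)\|\le O_\gamma(1)\,z_x.\tag{2}$$

*Proof.* Let $v(x)=Z\lambda(x)/z_x$. We maintain a frame, a hidden subspace $F$ of dimension at most $\rho$, a hidden set $G$ with $\mu(G)\ge1/2$, and a number $D\ge1$ such that
$$\int_G\operatorname{dist}(v(x),F)^2\,d\mu\le D^2.$$
Initially the frame is the standard basis, $F=\mathbb R^d$, $\rho=d$, $G$ is the whole support, and $D=1$.

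One round, with parameter $\alpha\le1/4$, replaces $\rho\ge1$ by $\lfloor\rho/2\rfloor$. It removes mass at most $\alpha$ from $G$ and multiplies $D$ by $1+O(\alpha)$. Put $n=\lceil2\rho/\alpha^3\rceil$ and $\eta=\rho/(60n)$.

*Adding vectors.* Draw $x_1,\dots,x_n$ from $\mu$. At a cost of $n$ bits we may condition on all of them lying in $G$. Append them to the frame with coefficients zero. Let $V_0$ be the span of the linear dependencies $(\lambda(x_j),-e_j)$, so that $V=ZV_0$ is spanned by the vectors $(v(x_j),-e_j)$.

Let $x_0$ be one more draw from $\mu$ conditioned on $G$. Write $v(x_j)=f_j+g_j$ with $f_j\in F$ and $g_j\perp F$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto the column space of the matrix with rows $f_0,\dots,f_n$. If $H_{00}<1$, combining the spanning vectors with coefficients $H_{0j}/(1-H_{00})$ shows that
$$\operatorname{dist}(v(x_0),V)^2\le\frac{\big\|\sum_{j=0}^n(I-H)_{0j}\,g_j\big\|^2+H_{00}}{(1-H_{00})^2}.$$
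By exchangeability, the two terms of the numerator have expectations at most $\mathbb E\|g_0\|^2$ and $\rho/n$.

Let $G'$ be the set of $x_0\in G$ for which $H_{00}\le\alpha$. Let $r(x)$ be the component of $v(x)$ orthogonal to $V$, and put $D_1^2=\int_{G'}\|r\|^2d\mu$. Then
$$\mathbb E\,\mu(G\setminus G')\le\alpha^2/2,\qquad \mathbb E D_1^2\le(D^2+\alpha)/(1-\alpha)^2.$$
Apply Markov's inequality with factors $2/\alpha$ and $1+\alpha$. With probability at least $\alpha/4$, both $\mu(G\setminus G')\le\alpha$ and $D_1\le(1+O(\alpha))D$.

*Selecting coordinates.* Let $U$ be an orthonormal basis of $V$, with rows $U_i$, and let $\pi_i=\min\{1,\|U_i\|^2/\eta\}$. Form a diagonal matrix $S$ by independently setting $S_{ii}=1/\pi_i$ with probability $\pi_i$, and $S_{ii}=0$ otherwise. Let $\Omega$ be its support. The four quantities
$$|\Omega|,\qquad\|U^\top SU-I\|_F^2,\qquad\int_{G'}\|U^\top Sr\|^2d\mu,\qquad\int_{G'}\|S^{1/2}r\|^2d\mu$$
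have expectations at most $n/\eta$, $\eta n$, $\eta D_1^2$ and $D_1^2$, respectively. The middle two bounds use $(1/\pi_i-1)\|U_i\|^2\le\eta$ and $U^\top r=0$.

Some outcome meets all four bounds within a factor of 5. Add the $n$ new coordinates to $\Omega$, giving a tiny positive weight to any that were absent. The bounds then hold within a factor of 6, and $M=U^\top SU$ is invertible. Name $\Omega$.

*Correcting the coefficients.* Apply Lemma 2 to the restriction of $V_0$ to $\Omega$, with hidden matrix $S^{1/2}Z$ on $\Omega$ and parameter $\eta^2$. Subtract from $\lambda(x)$ the unique member of $V_0$ whose restriction to $\Omega$ is $P_0(\lambda(x)|_\Omega)$. The result is again a frame.

Let $\hat U=S^{1/2}U$, and let $P$ be the conjugate of $P_0$ appearing in Lemma 2. Since $P\hat U=\hat U$, the new value of $v$ is
$$v'=r-UM^{-1}\hat U^\top PS^{1/2}r.$$
Write $P=\Pi+P_1+P_2$, where $\hat U^\top\Pi=\hat U^\top$, $\operatorname{rank}P_1\le6\eta n$ and $\|P_2\|\le\eta^2$.

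At most $24\eta n$ eigenvalues of $M$ are below $1/2$. Let $F'$ be spanned by the images under $U$ of their eigenvectors, together with the range of $UM^{-1}\hat U^\top P_1$. Then $\dim F'\le30\eta n=\rho/2$, and
$$\operatorname{dist}(v',F')\le\|r\|+2\|U^\top Sr\|+2\eta^2\|S^{1/2}r\|.$$
The right side has $L^2$ norm at most $(1+\alpha)D_1$ on $G'$. This completes the round, at a cost of $\rho\,\alpha^{-O(1)}\log(2+m/\rho)$ bits.

Run rounds $k=0,1,\dots$ with $\rho=\lfloor d/2^k\rfloor$ and $\alpha=\gamma/(4(k+1)^2)$, until $\rho=0$. The added vectors and the costs each sum to $O_\gamma(d)$. At the end $F=\{0\}$, $\mu(G)\ge1-\gamma/2$ and $D=O(1)$. Markov's inequality gives (2). $\square$

### 3.3 Landmarks

To round the $s_i$ we need upper bounds on them. These cannot be stored directly, because their range is unbounded. We express them as multiples of a few of the $z_k$, using the following observation.

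Given a positive matrix $(a_{ji})$, call $\{(j,i):a_{ji}u_i>\theta_j\}$ a *threshold set*, for any positive vectors $u$ and $\theta$. Using $\ge$ gives the same family of sets.

**Lemma 4.** *A threshold set of a given matrix is determined by its row and column sums.*

*Proof.* Perturb $\theta$ so that equality never occurs. The set is then the unique maximizer of $\sum\ln(a_{ji}u_i/\theta_j)$ over all sets of entries. Among sets with its row and column sums, it is therefore the unique maximizer of $\sum\ln a_{ji}$. $\square$

**Lemma 5.** *Take the frame of Lemma 3 and an integer $K\ge2$. With $O_\gamma(d\log K)$ bits one can name:*

- *a set $T$ of $\lceil d/K\rceil$ indices, with complement $I$, whose values $z_k$ are the landmarks;*
- *for each $i\in I$, an expression $u_i\ge z_i$ that is a public multiple of a specified landmark;*
- *for each $x$, a set $J(x)\subseteq I$ of size $O_\gamma(K)$, and a positive public multiple $h(x)$ of a specified landmark,*

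*such that, with probability at least $1-\gamma$ over $x$,*
$$\sum_{i\in I\setminus J(x)}\lambda_i(x)^2u_i^2\ \le\ h(x)^2\ \le\ O_\gamma(K)\,\|Z\lambda(x)\|^2.\tag{3}$$

*Proof.* Let $\ell_i(x)$ be $|\lambda_i(x)|$ plus a positive public constant. Take the constant so small that $\|Z\ell(x)\|\le2\|Z\lambda(x)\|$ for all $x$ and all representatives $w$. Choose $T$ uniformly at random, and put $K_0=m/|T|+1=O_\gamma(K)$.

A *row* is formed by drawing $x\sim\mu$ and independent uniform $E_i\in(0,1)$, and setting $a_i=\ell_i(x)/\sqrt{E_i}$. Its *threshold* is $\theta=\max_{k\in T}a_kz_k$, and the maximizing $k$ is its *leader*. Because $T$ is uniform, the expected number of $i$ with $a_iz_i>\theta$ is at most $m/|T|$.

Draw $m$ rows, and let $A=\{(j,i):i\in I,\ a_{ji}z_i>\theta_j\}$. For $i\in I$, define
$$u_i=\min\{\theta_j/a_{ji}:(j,i)\notin A\}.$$
If no row qualifies, let $u_i$ be a public multiple of a landmark that exceeds $z_i$ for every representative $w$.

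Now give each support point its own public uniform variables, so that $x\sim\mu$ yields a fresh row. This row has $a_iz_i\le\theta<a_iu_i$ only if it uniquely minimizes $\theta/a_i$ among the qualifying rows out of all $m+1$. That event has probability at most $1/(m+1)$. So the first of the quantities
$$\#\{i\in I:a_iu_i>\theta\},\qquad\sum_{i\in I}\min\{1,\ell_i^2u_i^2/\theta^2\}$$
has expectation at most $K_0$. The second has the same expectation, as we see by integrating over $E_i$. A union bound also gives $\Pr(\theta^2>c\|Z\ell\|^2)\le1/c$ for every $c>0$.

Put $K_1=\lceil24K_0/\gamma\rceil$. Call $x$ *good* if both quantities are at most $K_1$ and $\theta^2\le24\|Z\ell\|^2/\gamma$. The expected mass of the other examples is at most $\gamma/8$. So, with probability at least $1/2$ over the public draws, their mass is at most $\gamma/2$ and $|A|\le4mK_0$. We spend one bit on this event.

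*Naming the $u_i$.* Almost surely, the set $\{(j,i):i\in I,\ a_{ji}u_i\ge\theta_j\}$ consists of $A$ together with one minimizing row for each $i$ that has one. This set, the set $A$, and the set of (row, leader) pairs are threshold sets of size $O(mK_0)$. By Lemma 4, all three can be named with $O(m\log K_0)$ bits. They reveal the expressions $u_i=(a_{jk}/a_{ji})z_k$.

*Naming $J$ and $h$.* Ideally, $J(x)$ holds the $\min\{K_1,|I|\}$ indices with the largest $a_iu_i$, and $h(x)=\sqrt{K_1}\,a_kz_k$ for the leader $k$ of $x$. These choices satisfy (3) for good $x$, because every remaining index has $\ell_iu_i\le a_iu_i\le\theta$.

Let $u$ range over all positive vectors, breaking ties by index. On any $n\ge m$ examples, the ideal sets form a threshold set (after slightly perturbing $u$) with known row sums. By Lemma 4 there are at most $\binom{K_1n+m}{m}\le(2eK_1n/m)^m$ possibilities. The same bound holds for the leaders. By (F2), $O_\gamma(d\log K)$ bits name approximations to both maps, each wrong with probability at most $\gamma/4$. We use these to define $J$ and $h$. $\square$

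### 3.4 The abstaining model

Name the objects of Lemmas 3 and 5 and the signs of all the $s_i$. Let $y=(z_k)_{k\in T}$. Each $u_i$ is now a public linear form in $y$, and also a public linear form in $w$.

Let $N=\lceil C\sqrt{K\Lambda}\rceil$, where $C$ is large in terms of $\gamma$. For $i\in I$, round $s_i/u_i\in[-1,1]$ to an adjacent multiple $q_i$ of $1/N$, independently and without bias. Define
$$L(x)=\sum_{k\in T}\lambda_ks_k+\sum_{i\in I\setminus J(x)}\lambda_iq_iu_i,\qquad \hat s(x)=L(x)+\sum_{i\in J(x)}\lambda_is_i .$$
By Hoeffding's inequality, each fixed $x$ violates
$$|\hat s(x)-\langle w,x\rangle|\le\frac{\sqrt\Lambda}{N}\Big(\sum_{i\in I\setminus J(x)}\lambda_i^2u_i^2\Big)^{1/2}\tag{4}$$
with probability at most $2e^{-2\Lambda}\le\epsilon$. We name an outcome $q$ for which the violating examples have mass at most $\epsilon$. Then $L(x)$ is a public linear form in $y$.

The *magnitudes* of $x$ are the nonzero numbers $|\lambda_i|z_i$ with $i\in J(x)$, the number $|L(x)|$, and the *radius* $R(x)=\sqrt\Lambda\,h(x)/N$. Let $N'=\lceil CK^2\rceil$. The *comparisons of $x$* are
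$$a\le(l/N')\,b\quad\text{and}\quad(l/N')\,b\le a,$$
for all pairs $a,b$ of its magnitudes and all $1\le l\le N'$. There are $O_\gamma(K^4)$ of them.

Apply Lemma 1 to a random comparison of a random $x$. The variables are the $z_i$ with $i\in I$, and the terminals are all the numbers $|L(x)|$ and $R(x)$. Take the permitted loss to be $\gamma$ divided by the maximum number of comparisons per example. Then, with probability at least $1-\gamma$, every true comparison of $x$ has a true image.

---

**Algorithm 1** CertifiedModel($x$)

**Parameters:** the objects named above

**Input:** example $x$

1. If the first inequality in (3) fails, return $\bot$.
2. Accept each comparison of $x$ whose image is true.
3. Find the sign of $L(x)$. For $\sigma=\pm1$, write $\sigma\hat s(x)-R(x)$ as a linear form $\Phi_\sigma$ in the magnitudes, with coefficients $\pm1$.
4. If exactly one $\Phi_\sigma$ is positive at every nonzero nonnegative vector satisfying the accepted comparisons, return that $\sigma$. Otherwise return $\bot$.

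---

**Lemma 6.** *Let $\epsilon\le\gamma$. The parameters of Algorithm 1 can be named with $\frac d2\log\Lambda+O_\gamma(d\log K)$ bits, and it is a $(4\gamma,\epsilon)$-model. It uses hidden data only through $Q=O_\gamma(K^4)$ queries $p_Y(c)$, where $Y\in\mathbb R^{2\lceil d/K\rceil}$ is hidden and the vectors $c$ are public functions of $x$. If $d\le K$, the answers to these queries are public.*

*Proof.* *Cost.* The numbers $\lfloor Ns_i/u_i\rfloor$ are determined by the signs of $Ns_i-lu_i$ for $|l|\le N$, which are linear forms in $w$. By (F1), $q$ lies in a public list of length $2^m(O(mN/d))^d$. So it costs $d\log N+O_\gamma(d)$ bits. Everything else costs $O_\gamma(d\log K)$.

*Queries.* Let $Y$ consist of the numbers $y_k$ and $y_k^2$. Step 1 is a linear test in the $y_k^2$. An image that is not already a truth value compares the absolute values of two linear forms in $y$, so four queries decide it. One more gives the sign of $L(x)$, treating zero as negative. If there is a single landmark, every query asks for the sign of a public multiple of a positive number.

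*Error.* Suppose $x$ satisfies (4) and the algorithm returns $\sigma$. Step 1 gives $|\hat s(x)-\langle w,x\rangle|\le R(x)$. The true magnitudes satisfy every accepted comparison, so $\sigma\hat s(x)>R(x)$. Hence $\sigma=p_w(x)$.

*Abstention.* Except on mass $3\gamma+\epsilon$, the inequalities (2), (3) and (4) hold and every true comparison of $x$ is accepted. Fix such an $x$, and let $\sigma=p_w(x)$. For large $C$ we have $R(x)\le z_x/4$, so $\Phi_\sigma\ge z_x/2$ at the true magnitudes.

Each $|\lambda_i|z_i$ is $O_\gamma(1)z_x$, and so $|L(x)|=O_\gamma(K)z_x$. If we scale the largest magnitude to 1, the value of $\Phi_\sigma$ is therefore $\Omega_\gamma(1/K)$.

Any nonzero nonnegative vector satisfying the accepted comparisons is positive in that same coordinate. After scaling this coordinate to 1, each of its $O_\gamma(K)$ entries is within $1/N'$ of the scaled true value. For large $C$, $\Phi_\sigma$ is still positive there, so the algorithm returns $\sigma$. $\square$

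### 3.5 Theoretical results

The queries in Lemma 6 form a smaller instance of the original problem. We first answer them with a net, which gives the right order of growth. We then answer them with the resulting model, which gives the right constant.

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that, whenever $d\ge\log(1/\epsilon)\ge4$,*
$$\beta(d,\epsilon)\le\Big(\frac12+\delta\Big)\log\log\frac1\epsilon+C_\delta.$$

*Proof.* In both claims, $\mu$ has finite support.

**Claim 1:** For every dimension $d$, every $\epsilon\le1/4$ and every integer $j\ge1$, one can name a $(2^{-j},\epsilon)$-model with $O(jd\log\Lambda)$ bits.

**Proof of claim 1:** Apply Lemma 6 with $\gamma=1/10$, error $\epsilon/4$ and $K=\lceil\Lambda\rceil$. If $d\le K$, the queries need no further information.

Otherwise, consider the map from $x$ to its $Q$ answers, as $Y$ varies. By (F1) and (F2), we can name an approximation to this map that is wrong with probability at most $\epsilon/4$. The cost is $O((d/K)\log(Q/\epsilon))=O(d)$ bits.

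In both cases we obtain a $(1/2,\epsilon/2)$-model. Use $j$ such models in sequence, each built for the conditional distribution of the unanswered examples. Their errors sum to at most $\epsilon$.

**Claim 2:** If $\epsilon\le\gamma\le1/10$ and $d\ge\Lambda\ge4$, one can name a $(5\gamma,\epsilon/4)$-model with
$$b=\tfrac d2\log\Lambda+O_\gamma(d\log\log\Lambda)$$
bits.

**Proof of claim 2:** Apply Lemma 6 with error $\epsilon/8$ and $K=\lceil\log^2\Lambda\rceil$. Pad the query lists to length exactly $Q$, and let $\mu'$ be the distribution of a uniformly chosen query vector of $x\sim\mu$. Claim 1 names a $(\gamma/(2Q),\epsilon/(8Q))$-model for $(\mu',Y)$ at cost
$$O_\gamma\big(\log K\cdot\lceil d/K\rceil\cdot\log\Lambda\big)=O_\gamma(d).$$
Answer the queries with this model, and abstain if it abstains on any of them. A union bound over the $Q$ queries proves the claim.

Now let $\mu$ be arbitrary. By (F1) and (F2), the linear classifiers have an $\epsilon/2$-net $\mathcal W$ of size $2^{O(d\Lambda)}$. If $\epsilon>\gamma$, storing a member of $\mathcal W$ already costs only $O_\gamma(d)$ bits, so assume $\epsilon\le\gamma$.

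Replace $w$ by a nearest member of $\mathcal W$. Group the inputs by their labels under all members of $\mathcal W$, and replace each group by one of its points. This reduces the problem to finite support.

Run the procedure of claim 2 independently $\lceil2^b(\ln|\mathcal W|+1)\rceil$ times. With positive probability, the resulting list contains a $(5\gamma,\epsilon/4)$-model for every $w\in\mathcal W$. Fix such a list. The first stage of the cascade stores an index into it, which takes $b+O(d)$ bits.

Build each later stage in the same way, for the conditional distribution of the unanswered examples. That distribution is determined by the bits already read. Stage $i$ is reached with probability at most $(5\gamma)^{i-1}$. So the total error is at most $\epsilon/2+(\epsilon/4)/(1-5\gamma)\le\epsilon$, and the average cost is at most $(b+O(d))/(1-5\gamma)$. Taking $\gamma$ small in terms of $\delta$ proves the theorem. $\square$

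Finally, we show that the constant $\frac12$ cannot be improved.

**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ such that, whenever $d\ge\log(1/\epsilon)\ge4$,*
$$\beta(d,\epsilon)\ge\Big(\frac12-\delta\Big)\log\log\frac1\epsilon-C_\delta.$$
*This holds even when $\mu$ is the standard Gaussian distribution.*

*Proof.* Fix a small $\gamma>0$. We may assume that $\epsilon$ is small in terms of $\gamma$. Suppose a scheme has average cost at most $B$ for every $w$, and let $b=\lfloor B/(1-\gamma)\rfloor$. By Markov's inequality, the first $b$ bits produce an answer with probability at least $\gamma$.

Group the unit vectors $w$ by their first $b$ bits. Within a group, the truncated cascade is a single abstaining model, and it returns some label $\sigma$ with probability at least $\gamma/2$.

Let $n=\lfloor\gamma/(4\epsilon)\rfloor$, and take any $w_1,\dots,w_n$ in the group. By a union bound, all $n$ classifiers predict $\sigma$ with probability at least $\gamma/4$. On that event,
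$$X=\max_j\big(-\sigma\langle w_j,x\rangle\big)\le0.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}X\le1$, so Chebyshev's inequality gives $\mathbb EX\le2/\sqrt\gamma$.

Sudakov's inequality states that $\mathbb EX\ge c\,r\sqrt{\log n}$ if the $w_j$ are pairwise at distance at least $r$, where $c>0$ is absolute (Ledoux and Talagrand, 1991). So for some $r=O_\gamma(\Lambda^{-1/2})$, each group is covered by fewer than $n\le2^d$ balls of radius $r$.

Covering the unit sphere takes at least $(c'/r)^{d-1}$ such balls, with $c'>0$ absolute. Hence $2^{b+d}\ge(c'/r)^{d-1}$, which gives
$$B\ge(1-\gamma)\tfrac d2\log\Lambda-O_\gamma(d).\qquad\square$$

## 4 Related work

We take cascades of approximations, and the number of bits read as their cost, from Streeter (2018). That paper's guarantee compares a cascade with others formed from a given pool of models. Here the approximations may be designed freely, and we bound the cost itself. Precision cascades have also been studied experimentally by Kouris et al. (2018) and Leguillier et al. (2026).

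The closest theoretical result we know is the container lemma of Braverman et al. (2019, Theorem 2.6). For any finite point set, it gives $(d/\gamma)^{O(d)}$ sets such that every halfspace lies in one of them, with excess at most a $\gamma$ fraction of the points. Applied to a halfspace and its complement, it yields error-free cascades that read $O(\log d)$ bits per weight. Haghtalab et al. (2020) use the related bracketing numbers in online learning.

Without abstention, the problem is one of metric entropy (Haussler, 1995), or of one-way communication under product distributions (Kremer et al., 1999). Together these results give the bound $O(\min\{\Lambda,\log d\})$ quoted in §1. Theorem 1 improves it exponentially when $d\ge1/\epsilon$.

Several of our tools adapt earlier ideas:

- Lemma 1 is Fourier–Motzkin elimination with sampled pivots, in the spirit of vertical decompositions in computational geometry and of approximate Gaussian elimination (Kyng and Sachdeva, 2016).
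- Lemma 2 uses the determinantal measure of a subspace (Lyons, 2003).
- Lemma 3 uses the leave-one-out leverage argument of Cohen et al. (2015) and leverage score sampling (Drineas et al., 2006).
- Lemma 4 is the argument behind Chow's (1961) theorem on threshold functions.
- Lemma 5 combines random sampling as in Clarkson and Shor (1989) with priority sampling (Duffield et al., 2007).

## 5 Conclusions

For linear classifiers in dimension at least $\log(1/\epsilon)$, cascading lowers the worst-case I/O from $\log(1/\epsilon)$ to $\frac12\log\log(1/\epsilon)$ bits per weight, up to lower-order terms. To leading order, no input distribution is harder than the Gaussian.

Two questions remain open. One is whether the same saving is possible with a small, efficient decoder, since ours uses exponentially long lists. The other is whether nonlinear models, such as the networks that motivated these cascades, obey a similar law.
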